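\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{How to lift extended second order cones\\ to symmetric cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended second order cones $L\subset\R^p\times\R^q$ go back to S.~Z.~N\'emeth and G.~Zhang [J. Global Optim., 62(3):443--457, 2015]. O.~P.~Ferreira and S.~Z.~N\'emeth [J. Global Optim., 70(4):707--718, 2018] computed the projection onto them and argued that something is lost when they are rewritten in terms of ordinary second order cones. G.~Li and K.~Shu [arXiv:2609.21089, 2026] found the size of the smallest real semidefinite lift of a Euclidean ball, which corresponds to $p=1$. In this note we determine, for all $p$ and $q$, all symmetric cones over which $L$ can be reformulated. For $p\ge2$ the smallest real semidefinite lift has order exactly $p-1+\lceil2\sqrt q\,\rceil$. The optimal barrier parameter of $L$ is $p+1$, and a reformulation over a symmetric cone attains it if and only if $p=1$, or $q\le4$, or $p=2$ and $q\le 8$. The numbers $4$ and $8$ are the dimensions of the quaternions and the octonions.
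\end{abstract}

\section{Introduction}

The extended second order cone $L$ consists of the pairs $(x,u)\in\R^p\times\R^q$ with $x_i\ge\|u\|$ for all $i$. Its dual $M$ is the cone over the product of a simplex and a Euclidean ball. These cones first appeared in the study of mixed complementarity problems \cite{NZ}, and their automorphisms and Lyapunov ranks were computed in \cite{Sz}.

Ferreira and N\'emeth \cite{FN} reduced the projection onto $L$ to one scalar equation. They pointed out that this is much simpler than replacing $L$ by $p$ second order cone constraints, and they expected the same to happen for other conic problems over $L$. However, their reformulation is only one of many. One may add variables, and one may use any symmetric cone, that is, any cone to which the primal-dual methods of Nesterov and Todd \cite{NT} apply. This suggests the following question.
\begin{quote}
\emph{Over which symmetric cones can $L$ be reformulated, and does the best such reformulation still lose something?}
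\end{quote}
We measure the loss by the barrier parameter $\nu$, which governs the standard bound $O(\sqrt\nu\log(1/\epsilon))$ on the number of interior point iterations \cite{NN}. The optimal parameter of a symmetric cone is its rank \cite{GT}. The reformulation in \cite{FN} has rank $2p$. The constraints $x_i\ge t$ and $t\ge\|u\|$, with one new variable $t$, have rank $p+2$. We shall see that $L$ itself has optimal parameter $p+1$.

Our main result, Theorem~\ref{th:main}, is an arithmetic criterion that decides whether $L$ lifts to a given symmetric cone. It gives the exact order of the smallest real, complex and quaternionic semidefinite lifts of $L$. It also shows that a lift of rank $p+1$ exists precisely when
\[
p=1,\qquad\text{or}\qquad q\le4,\qquad\text{or}\qquad p=2\ \text{ and }\ q\le8 .
\]
For $p\ge2$, products of second order cones never suffice. For $p=2$ and $5\le q\le8$, the exceptional $27$-dimensional cone is the only one that does.

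Lifts of convex sets were related to factorizations by Gouveia, Parrilo and Thomas \cite{GPT}; see \cite{FGPST} for a survey. The work closest to ours is that of Li and Shu \cite{LS}. They proved that the smallest real semidefinite lift of the ball in $\R^q$, $q\ge2$, has order $\lceil2\sqrt{q-1}\,\rceil$. Their lower bound compares the dimension of the sphere with that of a Grassmannian, and their upper bound adapts a construction from \cite{Th}. We use both ideas, carried over to Jordan algebras. We also use the familiar fact that rank increases along chains of faces \cite{GRT,Sa}. For real matrices these tools locate the size of the smallest lift of $L$ up to one unit, but one unit is the whole difference between $p+1$ and $p+2$. The main new ingredient is a rigidity property of the lifts of a ball for which the dimension count is tight (item 2 of Proposition~\ref{pr:lower}). It is this property that excludes the borderline values $q=5$ for $p\ge3$ and $q=9$ for $p=2$. We match it with a construction in which the simplex and the ball share one unit of rank.

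The note is organized as follows. Section 2 collects what we need about Jordan algebras and lifts. Section 3 characterizes the symmetric lifts of $L$. Section 4 finds the smallest lifts and compares them with an optimal barrier. A few remarks close the note.

\section{Preliminaries}

Let $p,q$ be positive integers. We write $e_1,\dots,e_p$ for the unit vectors of $\R^p$, $e$ for their sum and $S$ for the unit sphere of $\R^q$. Inequalities between vectors are understood componentwise. A \emph{proper cone} is a closed, convex, pointed cone $D$ with nonempty interior, and $D^*$ denotes its dual.

\begin{definition}[\cite{NZ}]
The mutually dual extended second order cones are
\begin{align*}
L&:=\{(x,u)\in\R^p\times\R^q: x\ge\|u\|e\},\\
M&:=\{(y,v)\in\R^p\times\R^q: y\ge0,\ \ip ye\ge\|v\|\}.
\end{align*}
\end{definition}
The cone $M$ is generated by the vectors $(e_i,\theta)$ with $\theta\in S$. The cone $L$ is generated by the vectors $(e_j,0)$ and $(e,-\phi)$ with $\phi\in S$.

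Throughout, $K$ is a \emph{symmetric cone}, that is, the cone of squares of a Euclidean Jordan algebra $V$. The product is denoted by $\circ$ and the unit by $\one$. The scalar product $\ip XY:=\tr(X\circ Y)$ satisfies $\ip{X\circ Y}Z=\ip Y{X\circ Z}$, and $K=K^*$. Let $V=V_1\oplus\dots\oplus V_n$ be the decomposition into simple ideals. Each $V_k$ is determined by its rank $r_k$ and its Peirce constant $d_k$, and the complete list is the following \cite[Chapter V]{FK}.
\begin{center}
\begin{tabular}{l|c|c}
cone of squares of $V_k$ & $r_k$ & $d_k$\\ \hline
half-line & $1$ & $0$\\
second order cone in $\R^{d+2}$, $d\ge1$ & $2$ & $d$\\
semidefinite matrices of order $N\ge3$ over $\R$, $\mathbb C$, $\mathbb H$ & $N$ & $1,2,4$\\
semidefinite matrices of order $3$ over $\mathbb O$ & $3$ & $8$
\end{tabular}
\end{center}
Put $r:=(r_1,\dots,r_n)$ and let $\varepsilon_1,\dots,\varepsilon_n$ be the unit vectors of $\mathbb Z^n$. For an integer vector $0\le m\le r$ define
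\[
|m|:=\sum_{k=1}^n m_k,\qquad \kappa(m):=\sum_{k=1}^n d_k\left\lfloor \frac{m_k^2}4\right\rfloor .
\]
The \emph{rank} of $K$ is $|r|$. The \emph{rank vector} of $X\in V$ lists the ranks of its components in $V_1,\dots,V_n$. The \emph{support} $\supp X$ of $X\in K$ is the sum of its spectral idempotents with nonzero eigenvalues. For orthogonal idempotents $f,g$ let
\[
V(f):=\{X: f\circ X=X\},\qquad V(f,g):=\{X: f\circ X=g\circ X=X/2\},
\]
and $K(f):=K\cap V(f)$. We use the following standard facts; see \cite[Chapters III and IV]{FK}, and \cite{GS} for the description of the faces.
\begin{enumerate}
\item[(J1)] If orthogonal idempotents $f_i$ sum to $\one$, then $V$ is the orthogonal sum of the spaces $V(f_i)$ and $V(f_i,f_j)$, $i<j$. If $z\in V(f,g)$, then $z^2\in V(f)+V(g)$. If $f,g$ have rank vectors $a,b$, then $\dim V(f,g)=\sum_k d_ka_kb_k$.
\item[(J2)] If $f$ has rank vector $a$, then $V(f)\cap V_k$ is zero or a simple algebra of rank $a_k$, with Peirce constant $d_k$ when $a_k\ge2$. The faces of $K$ are the symmetric cones $K(f)$, and a proper subface has smaller rank. For $X\in K$ we have $K\cap X^\perp=K(\one-\supp X)$.
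\item[(J3)] For invertible $Z$, the mapping $Q_Z:X\mapsto 2Z\circ(Z\circ X)-Z^2\circ X$ is an automorphism of $K$. By continuity, every $Q_Z$ maps $K$ into $K$, and maps elements of $K$ of rank one to elements of rank at most one. The orthogonal projection onto $V(f)$ is $Q_f$.
\item[(J4)] The idempotents with rank vector $a$ form a connected real analytic manifold of dimension $\sum_k d_ka_k(r_k-a_k)$. It is an orbit of the identity component of the automorphism group of $V$.
\end{enumerate}
We also use three facts about semialgebraic sets \cite{BCR,vdD}. A semialgebraic family of nonempty sets has a semialgebraic selection. Semialgebraic injections preserve dimension. A semialgebraic subset of full dimension in a semialgebraic manifold has an interior point.

\begin{definition}
A convex set $D$ has a \emph{$K$-lift} if $D=\pi(K\cap\mathcal A)$ for some affine subspace $\mathcal A\subset V$ and some affine mapping $\pi$.
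\end{definition}

The next proposition is a version of the factorization theorem of \cite{GPT}. We recall the proof.

\begin{proposition}\label{pr:fact}
A proper cone $D$ has a $K$-lift if and only if there are mappings $X\colon D\to K$ and $Y\colon D^*\to K$ with $\ip\xi\eta=\ip{X(\xi)}{Y(\eta)}$ for all $\xi\in D$ and $\eta\in D^*$. In this case $X,Y$ can be chosen semialgebraic, and $\mathcal A,\pi$ can be chosen linear.
\end{proposition}
\begin{proof}
Let $D=\pi(K\cap\mathcal A)$. After replacing $K$ by its smallest face containing $K\cap\mathcal A$, we may assume that $\mathcal A$ meets the interior of $K$. For $\eta\in D^*$ the minimum of $\ip{\pi(\cdot)}\eta$ on $K\cap\mathcal A$ is zero. By conic duality, this function agrees on $\mathcal A$ with $\ip\cdot{Y(\eta)}$ for some $Y(\eta)\in K$. Let $X(\xi)$ be a preimage of $\xi$ in $K\cap\mathcal A$. Both selections can be made semialgebraically.

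Conversely, let $\mathcal A$ be the linear space of those $Z\in V$ for which some vector $\xi$ satisfies $\ip\xi\eta=\ip Z{Y(\eta)}$ for all $\eta\in D^*$. This vector $\xi=:\pi(Z)$ is unique and depends linearly on $Z$. If $Z\in K\cap\mathcal A$, then $\pi(Z)\in D^{**}=D$. Finally, $\pi(X(\xi))=\xi$ for every $\xi\in D$.
\end{proof}

It is enough to define $X$ and $Y$ on generators. Hence $L$ has a $K$-lift if and only if $M$ has one, and this happens if and only if there are mappings $A_1,\dots,A_p,B\colon S\to K$ and elements $C_1,\dots,C_p\in K$ such that
\begin{equation}\label{eq:F}
\ip{A_i(\theta)}{B(\phi)}=1-\ip\theta\phi,\qquad \ip{A_i(\theta)}{C_j}=\delta_{ij}
\end{equation}
for all $i,j$ and all $\theta,\phi\in S$. The mappings may be assumed to be semialgebraic.

\section{Symmetric lifts of extended second order cones}

In this section we decide when \eqref{eq:F} can be solved. We prepare the main theorem with two propositions, one containing the constructions and the other the obstructions. Both involve the identity
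\begin{equation}\label{eq:ball}
\ip{A(\theta)}{B(\phi)}=1-\ip\theta\phi,\qquad\theta,\phi\in S .
\end{equation}

\begin{proposition}\label{pr:upper}\hfill
\begin{enumerate}
\item Let $0\le m\le r$, $|m|\ge2$ and $q\le\kappa(m)+1$. Then there are an idempotent $h$ with rank vector $m$ and mappings $A,B\colon S\to K(h)$ satisfying \eqref{eq:ball}.
\item If $r_k\ge p+1$ and $q\le\kappa(r-(p-1)\varepsilon_k)$ for some $k$, then \eqref{eq:F} has a solution.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $f,g$ be orthogonal idempotents, $z\in V(f,g)$ and $w\in V(\one-g,g)$. By (J1) and (J3), the elements
\begin{align*}
X_f(z)&:=Q_{f+z}f=f+z+g\circ z^2,\\
Y(w)&:=Q_{g-w}g=(\one-g)\circ w^2-w+g
\end{align*}
belong to $K$. In each line the three summands lie in $V(\one-g)$, $V(\one-g,g)$ and $V(g)$, in this order. Let $w_f$ be the orthogonal projection of $w$ onto $V(f,g)$. Since $f\circ w=w_f/2$, we have $\ip f{w^2}=\|w_f\|^2/2$. Similarly, $\ip g{z^2}=\|z\|^2/2$. Therefore
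\begin{equation}\label{eq:dist}
\ip{X_f(z)}{Y(w)}=\ip f{w^2}-\ip zw+\ip g{z^2}=\tfrac12\|z-w_f\|^2 .
\end{equation}
\begin{enumerate}
\item By splitting each $m_k$ as evenly as possible, choose nonzero orthogonal idempotents $f,g$ such that $h:=f+g$ has rank vector $m$ and $\dim V(f,g)=\kappa(m)$. Embed $\R^{q-1}$ isometrically in $V(f,g)$ and write $\theta=(\theta_0,\theta')\in\R\times\R^{q-1}$. For $\theta_0>-1$ put
\[
A(\theta):=(1+\theta_0)X_f\Big(\frac{\theta'}{1+\theta_0}\Big),\qquad
B(\theta):=(1+\theta_0)Y\Big(\frac{\theta'}{1+\theta_0}\Big).
\]
Since $\|\theta'\|^2=1-\theta_0^2$, equation \eqref{eq:dist} gives
\[
\ip{A(\theta)}{B(\phi)}=\frac{(1-\theta_0)(1+\phi_0)+(1+\theta_0)(1-\phi_0)}2-\ip{\theta'}{\phi'},
\]
which equals $1-\ip\theta\phi$. At the remaining point put $A(-1,0):=g/\|g\|^2$ and $B(-1,0):=f/\|f\|^2$. Then \eqref{eq:ball} holds there as well, because $\ip g{Y(w)}=\|g\|^2$, $\ip{X_f(z)}f=\|f\|^2$ and $\ip fg=0$.

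\item Let $m:=r-(p-1)\varepsilon_k$, and let $g$ be an idempotent whose rank vector $b$ has entries $b_l=\lfloor m_l/2\rfloor$. Since $r_k-b_k\ge p$, we can write
\[
\one-g=c_1+\dots+c_p+f'
\]
as a sum of orthogonal idempotents, with $c_1,\dots,c_p\in V_k$ of rank one. Each $f_i:=c_i+f'$ has rank vector $m-b$. Thus the space $V(f_i,g)=V(c_i,g)\oplus V(f',g)$ has dimension $\kappa(m)\ge q$. Embed $\R^q$ isometrically in $V(f_1,g)$, and write $\theta=\theta'+\theta''$ with $\theta'\in V(c_1,g)$ and $\theta''\in V(f',g)$. The spaces $V(c_i,g)$ all have dimension $d_kb_k$, so there are linear isometries $\iota_i\colon V(c_1,g)\to V(c_i,g)$. Put
\[
A_i(\theta):=X_{f_i}(\iota_i\theta'+\theta''),\quad
B(\phi):=Y\Big(\sum_{j=1}^p\iota_j\phi'+\phi''\Big),\quad C_j:=c_j .
\]
By \eqref{eq:dist}, $\ip{A_i(\theta)}{B(\phi)}=\|\theta-\phi\|^2/2=1-\ip\theta\phi$. Moreover, $\ip{A_i(\theta)}{C_j}=\ip{f_i}{c_j}=\delta_{ij}$. \qedhere
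\end{enumerate}
\end{proof}

Item 1 of the next proposition is the dimension count of \cite{LS}, stated for factorizations in a Jordan algebra. Item 2 says that when the count is tight, the constant function on the sphere cannot be represented by an element of rank one in a factor of rank at least two.

\begin{proposition}\label{pr:lower}
Let $f$ be an idempotent with rank vector $m$. Suppose that $A\colon S\to K(f)$ and $B\colon S\to K$ satisfy \eqref{eq:ball} and that $A$ is semialgebraic.
\begin{enumerate}
\item We have $|m|\ge2$ and $q\le\kappa(m)+1$.
\item Suppose in addition that $m_k\ge2$, and that some $C\in K\cap V_k$ of rank one satisfies $\ip{A(\theta)}C=1$ for all $\theta\in S$. Then $q\le\kappa(m)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\mathcal G_a$ be the set of idempotents of $V(f)$ with rank vector $a$. By (J2) and (J4), it is a manifold with
\begin{equation}\label{eq:dim}
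\dim\mathcal G_a=\sum_l d_la_l(m_l-a_l)\le\kappa(m).
\end{equation}
The semialgebraic mapping $\sigma(\theta):=\supp A(\theta)$ takes its values in the union of these finitely many manifolds. It is injective. Indeed, $B(\phi)$ is orthogonal to $A(\phi)$. If $\sigma(\theta)=\sigma(\phi)$, then $B(\phi)$ is also orthogonal to $A(\theta)$ by (J2), and \eqref{eq:ball} gives $\theta=\phi$.
\begin{enumerate}
\item Injectivity and \eqref{eq:dim} give $q-1\le\kappa(m)$. Also, $\sigma(\theta)$ and $\sigma(-\theta)$ are distinct nonzero idempotents of $V(f)$, so $|m|\ge2$.

\item Assume, for a contradiction, that $q-1=\kappa(m)$. Then $\sigma(S)$ contains a nonempty open subset $\mathcal O$ of some $\mathcal G_a$ of dimension $\kappa(m)$. Equality in \eqref{eq:dim} and $m_k\ge2$ imply $0<a_k<m_k$.

We first pass to a face on which the projection of $B$ has rank one. Fix $g\in\mathcal O$ and an idempotent $c_0\in V(f-g)\cap V_k$ of rank one. Put $h:=g+c_0$ and $H:=V(h)\cap V_k$. The algebra $H$ is simple of rank $a_k+1\ge2$. By (J4), its idempotents of rank one form a connected real analytic manifold $\mathcal P$ of positive dimension. For $c\in\mathcal P$ we have $h-c\in\mathcal G_a$, so
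\[
\mathcal N:=\{c\in\mathcal P: h-c\in\mathcal O\}
\]
is an open neighbourhood of $c_0$ in $\mathcal P$. For $c\in\mathcal N$ put $\theta_c:=\sigma^{-1}(h-c)$. These points of $S$ are pairwise distinct, and $A(\theta_c)\in V(h)$. The element $Q_hB(\theta_c)$ lies in $K(h)$ and is orthogonal to $A(\theta_c)$, whose support is $h-c$. By (J2) it equals $\beta_cc$ for some $\beta_c\ge0$.

Let $\Lambda((s,u),(t,v)):=st-\ip uv$ be the Lorentz form on $\R\times\R^q$, and put $\zeta_c:=(1,\theta_c)$. Then \eqref{eq:ball} becomes
\begin{equation}\label{eq:beta}
\beta_c\ip{A(\theta_b)}c=\Lambda(\zeta_b,\zeta_c),\qquad b,c\in\mathcal N .
\end{equation}
The right hand side is positive for $b\ne c$. Hence $\beta_c>0$.

Let $E$ be the span of the vectors $\zeta_c$, and let $E'$ be its orthogonal complement with respect to $\Lambda$. For $b\ne c$ we have $\Lambda(\zeta_b+\zeta_c,\zeta_b+\zeta_c)>0$. Since $\Lambda$ has signature $(1,q)$, it is negative definite on $E'$. Consequently $\R\times\R^q=E\oplus E'$, and $\Lambda$ is nondegenerate on $E$. Choose a finite set $\mathcal B\subset\mathcal N$ such that the vectors $\zeta_b$, $b\in\mathcal B$, form a basis of $E$. There is a unique linear mapping $T\colon H\to E$ with
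\[
\Lambda(\zeta_b,TZ)=\ip{A(\theta_b)}Z,\qquad b\in\mathcal B,\ Z\in H .
\]
By \eqref{eq:beta}, $Tc=\zeta_c/\beta_c$ for $c\in\mathcal N$. Thus the analytic function $c\mapsto\Lambda(Tc,Tc)$ vanishes on $\mathcal N$. Since $\mathcal P$ is connected,
\begin{equation}\label{eq:null}
\Lambda(Tc,Tc)=0\qquad\text{for all }c\in\mathcal P .
\end{equation}

Now put $C':=Q_hC\in H$. By (J3), it is a multiple of an element of $\mathcal P$, so $\Lambda(TC',TC')=0$ by \eqref{eq:null}. On the other hand, for $b\in\mathcal B$,
\[
\Lambda(\zeta_b,TC')=\ip{A(\theta_b)}C=1=\Lambda(\zeta_b,(1,0)).
\]
Hence $(1,0)=TC'+\zeta'$ with $\zeta'\in E'$, and
\[
1=\Lambda((1,0),(1,0))=\Lambda(TC',TC')+\Lambda(\zeta',\zeta')\le0 .
\]
This contradiction completes the proof. \qedhere
\end{enumerate}
\end{proof}

We can now characterize the symmetric lifts of $L$, and hence those of $M$.

\begin{theorem}\label{th:main}
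Let $K$ be a symmetric cone. If $p=1$, then $L$ has a $K$-lift if and only if $|r|\ge2$ and $q\le\kappa(r)+1$. If $p\ge2$, then $L$ has a $K$-lift if and only if at least one of the following conditions holds:
\begin{enumerate}
\item[(a)] there is an integer vector $0\le m\le r$ with $2\le|m|\le|r|-p$ and $q\le\kappa(m)+1$;
\item[(b)] there is an index $k$ with $r_k\ge p+1$ and $q\le\kappa(r-(p-1)\varepsilon_k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $p=1$, any solution of \eqref{eq:ball} gives a solution of \eqref{eq:F}, with $C_1:=(B(\phi)+B(-\phi))/2$ for a fixed $\phi$. The claim therefore follows from item 1 of Propositions~\ref{pr:upper} and~\ref{pr:lower}. From now on let $p\ge2$.

Condition (b) is sufficient by item 2 of Proposition~\ref{pr:upper}. If (a) holds, take $h,A,B$ from item 1 of that proposition, and take orthogonal idempotents $c_1,\dots,c_p\in V(\one-h)$ of rank one. Then $A_i:=A+c_i$, $B$ and $C_j:=c_j$ solve \eqref{eq:F}.

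Conversely, consider a semialgebraic solution of \eqref{eq:F}. For $J\subset\{1,\dots,p\}$ put $C_J:=\sum_{j\in J}C_j$. If $i\notin J$, then $A_i(\theta)$ is orthogonal to $C_J$ but not to $C_{J\cup\{i\}}$. By (J2),
\begin{equation}\label{eq:chain}
\rank C_{J\cup\{i\}}>\rank C_J,\qquad i\notin J .
\end{equation}
In particular, $\rank C_J\ge|J|$. Put $f_i:=\one-\supp\sum_{j\ne i}C_j$. The mapping $A_i$ takes its values in $K(f_i)$, and $\rank f_i\le|r|-p+1$. If $\rank f_i\le|r|-p$ for some $i$, then item 1 of Proposition~\ref{pr:lower} gives (a).

We may thus assume that $\rank\sum_{j\ne i}C_j=p-1$ for every $i$. By \eqref{eq:chain}, $\rank C_J=|J|$ for every proper subset $J$. Since $p\ge2$, each $C_j$ has rank one, and so it lies in a single ideal. Let $t_k$ be the number of the $C_j$ that lie in $V_k$. Then $t_k\le r_k$ by \eqref{eq:chain}. Put
\[
m:=r-(t_1,\dots,t_n),\qquad I:=\{k:t_k>0\}.
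\]
We have $|m|=|r|-p$. If $C_i\in V_k$, then $f_i$ has rank vector $m+\varepsilon_k$. There are two cases.
\begin{enumerate}
\item Suppose that $m_k=0$ for some $k\in I$, and let $C_i\in V_k$. Then $V(f_i)\cap V_k=\R c$ for an idempotent $c$ of rank one. Write $A_i(\theta)=\alpha(\theta)c+A'(\theta)$ with $A'(\theta)\in K(f_i-c)$. From $\ip{A_i(\theta)}{C_i}=1$ we get $\alpha(\theta)>0$. From $\ip{A_i(\theta)}{B(\theta)}=0$ we then get $\ip c{B(\theta)}=0$ for every $\theta$. Hence $A'$ and $B$ satisfy \eqref{eq:ball}. Since $f_i-c$ has rank vector $m$, item 1 of Proposition~\ref{pr:lower} gives (a).

\item Suppose that $m_k\ge1$ for all $k\in I$. Item 2 of Proposition~\ref{pr:lower}, applied to $f_i$, $A_i$, $B$ and $C_i$, gives
\[
q\le\kappa(m+\varepsilon_k)\qquad\text{for every }k\in I .
\]
Raising the $l$-th entry of a vector from $j$ to $j+1$ increases $\kappa$ by $d_l\lceil j/2\rceil$, which is nondecreasing in $j$. Choose $k\in I$ for which $\mu:=d_k\lceil m_k/2\rceil$ is smallest, and put $N:=\min(m_k,p-t_k)$. Starting from $m+\varepsilon_k$, move $N$ units from the $k$-th entry to the entries $l\in I\setminus\{k\}$, with at most $t_l$ units going to the $l$-th entry. Each removal lowers $\kappa$ by at most $\mu$, and each addition raises it by at least $\mu$. The resulting vector $m'$ satisfies
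\[
0\le m'\le r,\qquad |m'|=|r|-p+1,\qquad \kappa(m')\ge q .
\]
If $N<m_k$, then $N=p-t_k$. Hence $m'=r-(p-1)\varepsilon_k$ and $m'_k\ge2$, which is (b). If $N=m_k$, then $m'_k=1$. The vector $m'':=m'-\varepsilon_k$ then satisfies $|m''|=|r|-p$ and $\kappa(m'')=\kappa(m')\ge q\ge1$. In particular $|m''|\ge2$, so (a) holds. \qedhere
\end{enumerate}
\end{proof}

\begin{remark}
For $p=1$, $q\ge2$ and real matrices of order $N$, the condition of Theorem~\ref{th:main} reads $q-1\le\lfloor N^2/4\rfloor$. This is the result of Li and Shu \cite[Theorem 1.4]{LS}.
\end{remark}

\section{The cost of a reformulation}

In this section we read off the smallest lifts from Theorem~\ref{th:main}. We then compare them with what can be achieved by working with $L$ and $M$ directly.

\subsection{The smallest lifts}

\begin{corollary}\label{co:psd}
Let $p\ge2$, and let $\mathbb F$ be $\R$, $\mathbb C$ or $\mathbb H$, of real dimension $d$. The smallest $N$ such that $L$ lifts to the positive semidefinite matrices of order $N$ over $\mathbb F$ is
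\[
N=p-1+\Big\lceil2\sqrt{\lceil q/d\rceil}\,\Big\rceil .
\]
\end{corollary}
\begin{proof}
Here $n=1$. Since $d\lfloor m^2/4\rfloor+1\le d\lfloor(m+1)^2/4\rfloor$ for $m\ge1$, condition (a) implies (b). Condition (b) says that $N\ge p+1$ and $(N-p+1)^2\ge4\lceil q/d\rceil$.
\end{proof}

\begin{remark}
For $p\ge2$, the proof of Proposition~\ref{pr:fact} also derives \eqref{eq:F} from a lift of the base $\{(y,v)\in M:\ip ye=1\}$, because each generator of $L$ has minimum zero on this base. Hence Theorem~\ref{th:main} and Corollary~\ref{co:psd} hold for the product of a $(p-1)$-simplex and a $q$-ball. For instance, the cylinder over the ball in $\R^q$ has semidefinite extension complexity $1+\lceil2\sqrt q\,\rceil$.
\end{remark}

\begin{corollary}\label{co:rank}
The smallest rank of a symmetric cone to which $L$ lifts is
\[
\rho(p,q)=\begin{cases}
p+1,&\text{if $p=1$, or $q\le4$, or $p=2$ and $q\le8$},\\
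p+2,&\text{otherwise}.
\end{cases}
\]
For $p\ge2$, the cone $L$ lifts to a symmetric cone of rank $p+1$ if and only if that cone is irreducible and its Peirce constant is at least $q$.
\end{corollary}
\begin{proof}
For $p=1$ the cone $L$ is itself symmetric of rank two, and rank one is impossible. Let $p\ge2$. The constraints $x\ge te$, $t\ge\|u\|$ give a lift of rank $p+2$. If $|r|\le p+1$, then (a) fails, and (b) holds exactly when $n=1$, $r_1=p+1$ and $q\le d_1$. The largest Peirce constant is $8$ in rank three and $4$ in every higher rank.
\end{proof}

\begin{remark}
The lifts of rank $p+1$ are easy to write down. Regard $\R^q$ as a subspace of $\mathbb F$, where $\mathbb F$ is $\R$, $\mathbb C$, $\mathbb H$ or, for $p=2$, $\mathbb O$. Then $(y,v)\in M$ if and only if there is a $w\in\mathbb F^p$ with
\[
w_1+\dots+w_p=v,\qquad
\begin{pmatrix}\diag(y)&w\\ w^*&\ip ye\end{pmatrix}\succeq0 .
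\]
Indeed, for positive $y_i$ the matrix inequality says that $\sum_i|w_i|^2/y_i\le\ip ye$, and the minimum of the left hand side is $\|v\|^2/\ip ye$. Corollary~\ref{co:rank} shows that for $p\ge2$ no other reformulation of this rank accommodates a larger $q$.
\end{remark}

\subsection{An optimal barrier}

A \emph{$\nu$-barrier} for a proper cone $D$ is a convex $C^3$ function $F$ on the interior of $D$ which tends to infinity at the boundary and satisfies
\[
F(t\xi)=F(\xi)-\nu\log t\quad(t>0),\qquad
|F'''(\xi)[\dot\xi,\dot\xi,\dot\xi]|\le2\big(F''(\xi)[\dot\xi,\dot\xi]\big)^{3/2}.
\]
Its conjugate $F_*(\eta):=\sup_\xi\{-\ip\xi\eta-F(\xi)\}$ is a $\nu$-barrier for $D^*$ \cite[Theorem 2.4.4]{NN}. We also need the following bound \cite[Theorem 4.3.1]{Ne}. Let $\xi$ be an interior point of $D$, let $\xi_i\in D$ and let $\alpha_i,\beta_i>0$. If $\xi-\sum_i\alpha_i\xi_i\in D$ and no $\xi-\beta_i\xi_i$ is an interior point of $D$, then every $\nu$-barrier for $D$ has
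\begin{equation}\label{eq:nes}
\nu\ge\sum_i\alpha_i/\beta_i .
\end{equation}
The term $\log s$ below is modelled on the barrier for the epigraph of the matrix norm in \cite{NN}, and on the optimal barriers for homogeneous cones in \cite{GT}. We verify self-concordance directly.

\begin{proposition}\label{pr:barrier}
With $s:=\ip ye$, the function
\[
F(y,v):=-\sum_{i=1}^p\log y_i-\log(s^2-\|v\|^2)+\log s
\]
is a $(p+1)$-barrier for $M$. The optimal barrier parameter of both $L$ and $M$ is $p+1$.
\end{proposition}
\begin{proof}
Homogeneity and the boundary behaviour follow from the expression $F=-\sum_i\log y_i-\log(s-\|v\|^2/s)$. Fix an interior point and a direction $(\dot y,\dot v)$. Put $\lambda_i:=\dot y_i/y_i$, $\dot s:=\ip{\dot y}e$ and $\mu:=\dot s/s$. Then $\mu$ is a convex combination of the $\lambda_i$. The quadratic polynomial $t\mapsto(ts-\dot s)^2-\|tv-\dot v\|^2$ has a positive leading coefficient and is nonpositive at $\mu$. Thus it has real roots $\alpha\le\mu\le\beta$. Up to a constant, $F(y+t\dot y,v+t\dot v)$ equals
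\[
-\sum_i\log(1+t\lambda_i)-\log(1+t\alpha)-\log(1+t\beta)+\log(1+t\mu).
\]
Its second and third derivatives at $t=0$ are $N_2$ and $-2N_3$, where
\[
N_j:=\sum_i\lambda_i^j+\alpha^j+\beta^j-\mu^j .
\]
After reversing the direction and relabelling if necessary, we have $\mu\ge0$ and $\lambda_1\ge\mu$. Put $\gamma:=(\lambda_1^2+\beta^2-\mu^2)^{1/2}$. The numbers $\lambda_1^2$ and $\beta^2$ lie in $[\mu^2,\gamma^2]$ and have the same sum as the endpoints of this interval. Convexity of $t^{3/2}$ gives $0\le\lambda_1^3+\beta^3-\mu^3\le\gamma^3$. Hence $N_2=\gamma^2+\alpha^2+\sum_{i\ge2}\lambda_i^2\ge0$ and
\[
|N_3|\le\gamma^3+|\alpha|^3+\sum_{i\ge2}|\lambda_i|^3\le N_2^{3/2}.
\]
So $F$ is a $(p+1)$-barrier for $M$, and $F_*$ is one for $L$.

For the lower bound, fix $\theta\in S$ and $\omega>0$, and apply \eqref{eq:nes} to $L$ at $\xi=((1+\omega)e,\theta)$. Use $\xi_i=(e_i,0)$ with $\alpha_i=\beta_i=\omega$ for $i=1,\dots,p$, and $\xi_0=(e,\theta)$ with $\alpha_0=1$ and $\beta_0=1+\omega/2$. This gives $\nu\ge p+(1+\omega/2)^{-1}$, and we let $\omega\to0$. The bound for $M$ follows by conjugation.
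\end{proof}

\begin{remark}
Like the projection in \cite{FN}, the optimal barrier $F_*$ for $L$ is explicit up to one real parameter. Namely, $F_*(x,u)=\min_\tau\psi(\tau)-(p+1)$, where
\[
\psi(\tau):=-\sum_{i=1}^p\log\Big(x_i-\tau-\frac{\|u\|^2}{4\tau}\Big)-\log\tau .
\]
To see this, let $\tau$ minimize the strictly convex function $\psi$. Put $y_i:=(x_i-\tau-\|u\|^2/(4\tau))^{-1}$ and $v:=-su/(2\tau)$. The equation $\psi'(\tau)=0$ reads $s-\|v\|^2/s=1/\tau$. It follows that $-\nabla F(y,v)=(x,u)$ and $-F(y,v)=\psi(\tau)$.
\end{remark}

By Corollary~\ref{co:rank} and Proposition~\ref{pr:barrier}, the best symmetric reformulation of $L$ loses either nothing or one unit. Our last result shows that these losses accumulate, even when several constraints are reformulated jointly. The argument is the one used for block diagonal matrices in \cite{FGPRT}.

\begin{corollary}
Let $D$ be a product of extended second order cones with parameters $(p_1,q_1),\dots,(p_N,q_N)$. The optimal barrier parameter of $D$ is $\sum_l(p_l+1)$. The smallest rank of a symmetric cone to which $D$ lifts is $\sum_l\rho(p_l,q_l)$.
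\end{corollary}
\begin{proof}
The upper bounds follow by adding barriers and by taking products of lifts. The bound \eqref{eq:nes} adds over the factors, which proves the first claim.

For the second claim, let $D=D'\times D''$ have a $K$-lift, and take $X,Y$ from Proposition~\ref{pr:fact}. Let $K(f)$ be the smallest face containing all the elements $X(\xi',0)$. Each $Y(0,\eta'')$ is orthogonal to these elements, so it lies in $K(\one-f)$. Hence $X(\cdot,0)$ and $Q_fY(\cdot,0)$ give a $K(f)$-lift of $D'$, while $Q_{\one-f}X(0,\cdot)$ and $Y(0,\cdot)$ give a $K(\one-f)$-lift of $D''$. The ranks of these two cones add up to the rank of $K$, and induction on $N$ completes the proof.
\end{proof}

\section*{Final remarks}

In terms of the barrier parameter, the expectation of Ferreira and N\'emeth is correct. For $p\ge2$, every reformulation of $L$ over a product of half-lines and second order cones has a larger parameter than $L$ itself. Other symmetric cones remove the difference only while $\R^q$ fits into a division algebra that is available in rank $p+1$. These statements concern the worst case iteration bound, and we make no claim about running times in practice.

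We leave two questions open. The first is whether $L$, like $M$, has an optimal barrier in closed form for every $p$. The second is to find the analogue of Theorem~\ref{th:main} for the cone over a product of several balls. The elements $C_j$ are then replaced by families whose rank may exceed one, so item 2 of Proposition~\ref{pr:lower} would have to be extended to elements $C$ of higher rank.

\end{document}
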